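# On the universality of noise-contrastive estimation and its separation from contrastive divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Unnormalised models are often trained by averaging a proxy criterion over the data. The criterion should be cheap to evaluate, and it should be proper, so that the true model minimises its expectation. We show that ranking noise-contrastive estimation (RNCE) is universal among such criteria. Suppose that a proper criterion has range $M$ and evaluates the model at $J$ adaptively chosen points. Then, for every data distribution, there is one noise distribution such that the excess risk of every model is at most $17M\sqrt{\Delta_{\rm R}}$, where $\Delta_{\rm R}$ is its RNCE excess risk with $J$ negative samples.

It follows that blindness to distant modes cannot be cured by a better criterion. For mixtures of two product distributions or two Gaussians, the number of evaluations needed is exponential in the dimension, and we find the exact exponent. For criteria that read the weights of a restricted Boltzmann machine, blindness is avoidable in polynomial time if and only if NP = RP. Contrastive divergence escapes the limitation: with noise adapted to the model, it learns the weight of the product mixture using linearly many evaluations per update.

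## 1 Introduction

An unnormalised model specifies a density up to a constant that is too expensive to compute. There are two main ways to train it. The first replaces the likelihood by a proxy criterion, as in pseudo-likelihood, score matching (Hyvärinen, 2005) and noise-contrastive estimation (NCE; Gutmann and Hyvärinen, 2012). The second is contrastive divergence (CD; Hinton, 2002), which obtains an update from a short Markov chain started at the data.

The CD update need not be the gradient of any function (Sutskever and Tieleman, 2010). This is usually seen as a defect, and several criteria have been designed to imitate CD while having an objective (Sohl-Dickstein et al., 2011; Schröder et al., 2023). Olmin et al. (2024) connected the two approaches by showing that ranking NCE (RNCE) and conditional NCE (CNCE) are exactly CD with particular kernels. They then proposed stronger kernels, based on noise adapted to the model and on conditional sequential Monte Carlo (CSMC).

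Their work raises two questions. Can a criterion that explores the model adaptively, as a good sampler does, be much better than NCE? And can everything that CD achieves also be achieved by some criterion? We answer both in the negative, for proper criteria that are averaged over single data points. Specifically, we show that:

- every such criterion is dominated by RNCE with a fixed noise distribution and the same number of model evaluations (Theorem 3.1);
- penalising a spurious mode in dimension $D$ takes $e^{(C+o(1))D}$ evaluations, where $C$ is a channel capacity (Theorem 4.1 and Proposition 4.2);
- access to the model's parameters does not give a polynomial-time remedy unless NP = RP (Theorem 4.4);
- CD needs only $2D+3$ evaluations on the same problem, but only if its update is not a gradient (Theorem 5.2).

Earlier negative results concern particular criteria. Score matching is insensitive to the weights of separated modes (Wenliang and Kanagawa, 2020; Koehler et al., 2023), and OuYang et al. (2026) prove the same for several of its time-dependent relatives. NCE with Gaussian noise can be exponentially flat (Lee et al., 2023). Parry et al. (2012) describe the proper criteria that use only derivatives at the data point. We place no restriction on where a criterion evaluates the model or on what it computes.

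Two lines of work are closest to ours. Painsky and Wornell (2020) show that the logarithmic loss dominates smooth convex proper losses. Our main theorem identifies the loss that plays this role under a limit on evaluations. Bogdanov et al. (2008) and Blanca et al. (2020) show that testing a model against data is hard for models that encode hard problems. Our lower bounds concern explicit mixtures of two simple distributions. Appendix B expands on the difference.

## 2 Background

Let $\mathsf X$ be a standard Borel space with a $\sigma$-finite reference measure. A *model* is a measurable function $f:\mathsf X\to\mathbb R$, the logarithm of an unnormalised density, with
$$p_f=e^f/Z_f,\qquad Z_f=\int e^{f(x)}\,dx<\infty .$$
The data distribution is $p_d=p_{f_d}$. We write $\mathcal F_\Gamma$ for the models with $\sup|f-f_d|\le\Gamma$, so that $\mathcal F_\infty$ contains all models. Proofs are collected in Appendix A.

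### 2.1 Proper criteria

A *$J$-query criterion* is a measurable randomised algorithm. It receives a data point $x_0$, reads $f(x_0)$, reads $f$ at $J\ge1$ further points $x_1,\dots,x_J$, and returns a number $\mathcal L(f;x_0)$. Each point may depend on all earlier answers, and other computation is unlimited. The algorithm may therefore run Markov chains, anneal, or search for modes. It may also be designed with full knowledge of $p_d$, which covers noise fitted to separate data.

The risk and the excess risk are
$$R(p,f)=\mathbb E_{x_0\sim p}[\mathcal L(f;x_0)],\qquad \Delta(f)=R(p_d,f)-R(p_d,f_d).$$
Expectations include the randomness of the algorithm, and a difference of risks means the expected difference. The criterion is *proper* on a class $\mathcal F$ if
$$R(p_f,f)\le R(p_f,g)\qquad\text{for all }f,g\in\mathcal F. \tag{1}$$
It has *slack* $\eta$ if (1) holds with $\eta$ added on the right.

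A criterion can be multiplied by any constant, so its excess risk must be compared with its scale. It has *range* $M$ on $\mathcal F$ if $|\mathcal L(f;x_0)-\mathcal L(g;x_0)|\le M$ whenever $f,g\in\mathcal F$ and both runs use the same random numbers.

### 2.2 Noise-contrastive estimation

RNCE (Jozefowicz et al., 2016; Ma and Collins, 2018) draws $x_1,\dots,x_J$ independently from a noise density $q$ and returns
$$\mathcal L_{\rm R}(f;x_0)=-\log w_0,\qquad w_j=\frac{e^{f(x_j)}/q(x_j)}{\sum_{l=0}^J e^{f(x_l)}/q(x_l)} . \tag{2}$$
We denote its excess risk by $\Delta_{\rm R}(f;q,J)$. RNCE and CNCE (Ceylan and Gutmann, 2018) are proper and have range $4\Gamma$ on $\mathcal F_\Gamma$. The same holds for pseudo-likelihood averaged over coordinates.

### 2.3 Contrastive divergence

A *$J$-query sampler* assigns to every model a $p_f$-invariant kernel $K_f$, one step of which is simulated with $J$ queries as above. For a parametric model $f_\theta$, CD draws $x'\sim K_{f_\theta}(\cdot\mid x_0)$ and descends along
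$$\nabla_\theta f_\theta(x')-\nabla_\theta f_\theta(x_0). \tag{3}$$
This has mean zero at the true model, however slowly the kernel mixes.

The conditional importance sampling (CIS) kernel returns $x_j$ with probability $w_j$ from (2). It is $p_f$-invariant (Andrieu et al., 2010). With this kernel and fixed $q$, averaging (3) over the selected index gives the RNCE gradient (Olmin et al., 2024).

## 3 Proper criteria and RNCE

Both sides of our comparison are controlled by a truncated total variation distance,
$$T_{q,J}(f)=\inf_{\lambda>0}\int\min\big\{|\lambda p_f-p_d|,\ (J+1)q\big\}. \tag{4}$$
The factor $\lambda$ accounts for the unknown normalisation. The truncation discounts errors in places that $J$ noise samples rarely reach.

**Theorem 3.1 (RNCE is universal).** *Let $0<\Gamma\le\infty$, and let a $J$-query criterion be proper with range $M$ on $\mathcal F_{2\Gamma+1}$. There is a density $q\ge p_d/2$, depending only on the criterion and on $f_d$, such that*
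$$\Delta(f)\ \le\ 2M\,T_{q,J}(f)\ \le\ 17M\sqrt{\Delta_{\rm R}(f;q,J)}\qquad\text{for all }f\in\mathcal F_\Gamma .$$

The proof is in Appendices A.1 and A.2.

The noise has a simple description. Run the criterion on the *true* model, pick one of its queries at random, and mix the law of that point with $p_d$. The queries made on the model $f$ being scored do not enter the bound. A criterion may search $f$, find a spurious mode and measure its mass, but it cannot penalise the mode on that basis and remain proper.

The reason is the following lemma. It is a perturbed form of the classical order sensitivity of proper scoring rules (Nau, 1985; see also Fissler and Ziegel, 2019).

**Lemma 3.2 (Substitution).** *Let a criterion have slack $\eta$ on a class containing $f$ and $g$. Put $\delta(x)=\mathbb E[\mathcal L(f;x)-\mathcal L(g;x)]$, and assume that it is integrable under $p_f$, $p_g$ and $p_d$. If*
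$$\alpha_1p_f=p_d+\alpha_2p_g+\zeta$$
*for numbers $\alpha_1,\alpha_2\ge0$ and a function $\zeta$, then*
$$\Delta(f)\le\Delta(g)+(\alpha_1+\alpha_2)\eta+\int|\delta\zeta| .$$

In words, a model that lies between the data and $p_g$ scores at least as well as $g$. We apply this to a model $g$ that contains the excess mass of $f$, but equals $f_d$ wherever the criterion is likely to look. The criterion rarely distinguishes $g$ from $f_d$, so $\Delta(g)$ is small, and hence so is $\Delta(f)$.

The other half of the theorem says that RNCE detects everything that (4) measures. The constant does not depend on $J$.

**Proposition 3.3 (Pinsker inequality for RNCE).** *If $q\ge p_d/2$, then $\Delta_{\rm R}(f;q,J)\ge T_{q,J}(f)^2/72$ for every model $f$.*

The chain rule for relative entropy gives $\Delta_{\rm R}\le \mathrm{KL}[p_d\|p_f]$. Up to a constant, Theorem 3.1 thus strengthens the familiar bound $\Delta\le M\sqrt{2\,\mathrm{KL}}$, and Section 4 shows that the improvement can be exponential.

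The square root is necessary. On a space with two points, the criterion $\mathbb 1\{x_0\ne\arg\max f\}$ is proper. If $p_d=(\frac12+\epsilon,\frac12-\epsilon)$ and $p_f$ exchanges the two masses, then $\Delta=2\epsilon$, while $\Delta_{\rm R}=O(\epsilon^2)$ for every noise.

The theorem also holds when a query returns all autoregressive factors of the model at a point, provided that the hypotheses hold for all factorisations. One then constructs $g$ by changing only the last factor of $f_d$.

## 4 Limits of proxy criteria

Let $\mathsf X=\{\pm1\}^D$ with $D$ even, fix $\beta>0$, and define the product distributions
$$\nu_b(x)=e^{\beta b^\top x}/(2\cosh\beta)^D,\qquad b\in\{\pm1\}^D .$$
Take $f_d(x)=\beta\mathbf 1^\top x$, so that $p_d=\nu_{\mathbf 1}$. Call $b$ *balanced* if $\mathbf 1^\top b=0$. For balanced $b$ and $\theta\in[-1,1]$, consider
$$f_{b,\theta}(x)=f_d(x)+\log\big(1+e^{\theta+\beta(b-\mathbf 1)^\top x}\big). \tag{5}$$
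This is a restricted Boltzmann machine (RBM) with one hidden unit. It lies in $\mathcal F_\Gamma$ for $\Gamma=\beta D+2$, and its distribution is
$$p_{b,\theta}=(1-v)\nu_{\mathbf 1}+v\nu_b,\qquad v=e^\theta/(1+e^\theta).$$
More than a quarter of its mass belongs to a mode that is absent from the data. We write $\mathbb E_b$ for the average over balanced $b$. Criteria may depend on $D$ and $\beta$, but learn about $b$ only through their inputs.

### 4.1 A sharp threshold

Let $C=\beta\tanh\beta-\log\cosh\beta$. This is the capacity, in nats, of the binary symmetric channel that maps $b_i$ to $x_i$.

**Theorem 4.1 (Cost of seeing a second mode).** *For $0<\epsilon<C$ there is $c>0$ such that the following hold for large $D$.*

*(i) If $J\le e^{(C-\epsilon)D}$, then every $J$-query criterion that is proper with range $M$ on $\mathcal F_{2\Gamma+1}$ satisfies*
$$\mathbb E_b\sup_\theta\Delta(f_{b,\theta})\le Me^{-cD}.$$

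*(ii) The same criterion is blind to the weights when the data contain both modes:*
$$\mathbb E_b\sup_{\theta,\theta_*}\big[R(p_{b,\theta_*},f_{b,\theta})-R(p_{b,\theta_*},f_{b,\theta_*})\big]\le2Me^{-cD}.$$

*(iii) If $J\ge e^{(C+\epsilon)D}$ and $q=\frac12(p_d+2^{-D})$, then $\Delta_{\rm R}(f_{b,\theta};q,J)\ge1/2592$ for all balanced $b$ and all $\theta$.*

The proof is in Appendix A.3. RNCE has range $O(D)$ here, so its excess risk in (iii) is at least an inverse polynomial fraction of its range. No adaptive search improves on the exponent obtained by drawing half of the negative samples uniformly.

### 4.2 Derivatives and unbounded criteria

Score matching reads derivatives and is unbounded. The substitution argument accommodates both features.

Let $\mathsf X=\mathbb R^D$ and $f_d(x)=-\|x\|^2/2$. Let $\mathcal S$ consist of the smooth models $f_d+h$ for which $|h(0)|$, $\sup\|\nabla h\|$ and $\sup\|\nabla^2h\|$ are at most $D^2$. Fix $\rho>0$, let $b$ be uniform on the sphere of radius $\rho\sqrt D$, and put
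$$f_b(x)=f_d(x)+\log\big(1+e^{b^\top x-\|b\|^2/2}\big).$$
This is the equal mixture of $\mathcal N(0,I)$ and $\mathcal N(b,I)$. The relevant capacity is that of the Gaussian channel, $C_{\rm G}=\frac12\log(1+\rho^2)$.

**Proposition 4.2 (Gaussian mixtures).** *Let each query return the model and all its derivatives at a point, and let $0<\epsilon<C_{\rm G}$. Suppose that a $J$-query criterion is proper on $\mathcal S$, and that $\mathbb E_{x_0\sim p_f}[\mathcal L(g;x_0)^2]\le M^2$ for all $f,g\in\mathcal S$. If $J\le e^{(C_{\rm G}-\epsilon)D}$, then*
$$\mathbb E_b\Delta(f_b)\le Me^{-cD}$$
*for some $c=c(\rho,\epsilon)>0$ and large $D$. If instead $J\ge e^{(C_{\rm G}+\epsilon)D}$, then RNCE with noise $\frac12p_d+\frac12\mathcal N(0,(1+\rho^2)I)$ has excess risk at least $1/2592$ for large $D$.*

The proof is in Appendix A.4. Score matching satisfies the hypotheses with $M$ polynomial in $D$.

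### 4.3 Learned normalisation constants

The original NCE criterion learns the normalisation constant. It satisfies (1) only when $Z_f=1$, so Theorem 3.1 does not apply. Criteria of this kind are still blind if they are chosen without knowing the modes. We return to $\{\pm1\}^D$.

**Proposition 4.3 (Self-normalising criteria).** *Let $0<\epsilon<C$ and $J\le e^{(C-\epsilon)D}$. On the class $\{\sup|f|\le(2\beta+2)D\}$, let a $J$-query criterion have range $M$ and satisfy (1) whenever $Z_f=1$. Draw $a,b$ independently and uniformly from $\{\pm1\}^D$, and put $p_v=(1-v)\nu_a+v\nu_b$. Then, for some $c=c(\beta,\epsilon)>0$ and large $D$,*
$$\mathbb E_{a,b}\sup_{v,v_*\in[1/4,3/4]}\big[R(p_{v_*},\log p_v)-R(p_{v_*},\log p_{v_*})\big]\le Me^{-cD}.$$

The proof is in Appendix A.5.

### 4.4 Criteria that read the parameters

In practice a criterion can inspect the parameters, and those of (5) reveal $b$ directly. One might also ask for properness only within a standard model class. We now allow both.

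Take $\beta=2$. Let $\mathcal R_D$ be the class of RBMs
$$f(x)=a^\top x+\sum_{j=1}^m\log\big(1+e^{u_j^\top x+t_j}\big),\qquad m\le D,$$
whose parameters are fractions with numerator and denominator at most $D^2$ in absolute value. A *polynomial criterion* is a randomised polynomial-time algorithm that receives these parameters and $x_0$, and returns a number bounded by a polynomial in $D$.

**Theorem 4.4 (Blindness and NP = RP).** *The following are equivalent.*

*(a) NP = RP.*

*(b) For some $c>0$, there is a polynomial criterion with slack $o(D^{-c})$ on $\mathcal R_D$ such that $\mathbb E_b\Delta(f_{b,0})\ge D^{-c}$ for all large even $D$.*

The proof is in Appendix A.6. Under (a), the log-likelihood of every RBM in $\mathcal R_D$ can be approximated in polynomial time. A proper proxy that sees the second mode of an RBM with *one* hidden unit therefore exists only if no proxy is needed for *any* RBM.

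## 5 Separating CD from NCE

### 5.1 Samplers that have a criterion

Let $\mathsf X$ be finite. We say that a sampler *has a criterion* if there is a function $S(f;x)$, continuously differentiable in $f\in\mathbb R^{\mathsf X}$, with
$$\frac{\partial S(f;x)}{\partial f(y)}=K_f(y\mid x)-\mathbb 1\{y=x\}. \tag{6}$$
The mean of the CD update (3) is then the gradient of $S$ in every parametrisation. The RNCE and CNCE kernels of Olmin et al. (2024) have this property when the noise is fixed.

**Proposition 5.1 (A CD criterion is proper).** *If a $J$-query sampler has a criterion $S$, then $S(f;x)-S(f_d;x)$ is the mean of a proper $(J+1)$-query criterion whose range on $\mathcal F_\Gamma$ is $4\Gamma$.*

The proof is in Appendix A.7. With Theorem 3.1, this gives a converse to the result of Olmin et al. They show that RNCE is a form of CD. We find that every form of CD that has a criterion is dominated by RNCE.

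### 5.2 Noise adapted to the model

Algorithm 1 fits a noise distribution to the model by one round of local search, and then takes a CIS step with one negative sample. The noise does not depend on $x_0$, so the kernel is $p_f$-invariant for every $f$. Its CD update is, on average, the RNCE gradient with the noise treated as a constant.

> **Algorithm 1: Adaptive CIS kernel**
>
> **Input:** $x_0$
>
> 1. Draw $z$ uniformly from $\{\pm1\}^D$.
> 2. For each $i$, let $m^+_i$ be the value of coordinate $i$ that maximises $f$ when the other coordinates equal those of $z$. Define $m^-$ likewise from $-z$. Break ties towards $+1$.
> 3. Set $q=\frac12(\nu_{m^+}+\nu_{m^-})$ and draw $x_1\sim q$.
> 4. Return $x_j$ with probability $w_j$ from (2), with $J=1$.

For a $p$-invariant kernel $K$, let
$$\mathcal E(h)=\tfrac12\sum_{x,y}p(x)K(y\mid x)\big(h(x)-h(y)\big)^2,\qquad \mathrm{gap}(K)=\inf_{h\text{ non-constant}}\frac{\mathcal E(h)}{\mathrm{Var}_p(h)}.$$
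For the model (5), let $G_b(\theta,\theta_*)$ be the mean of the CD update at $\theta$ when the data follow $p_{b,\theta_*}$.

**Theorem 5.2 (Exponential separation).** *For $0<\epsilon<C$ there is $c>0$ such that the following hold for large $D$.*

*(i) Every sampler that has a criterion and makes at most $e^{(C-\epsilon)D}$ queries satisfies*
$$\mathbb E_b\int_{-1}^1\Big(\mathrm{gap}(K_{f_{b,\theta}})+\sup_{\theta_*}|G_b(\theta,\theta_*)|\Big)\,d\theta\le e^{-cD}.$$

*(ii) Algorithm 1 makes $2D+3$ queries and has gap at least $1/8$ on every model (5). Run CD on $\theta$ with this kernel, using a fresh data point from $p_{b,\theta_*}$ and step size $50/n$ at iteration $n$, and project onto $[-1,1]$. From any initial value in that interval,*
$$\mathbb E(\theta_n-\theta_*)^2\le2500/n .$$

The proof is in Appendix A.8. The rate in (ii) follows from a standard stochastic approximation argument; Glaser et al. (2024) give general results of this kind for exponential families. What is new is the contrast with (i). It supports the advice of Olmin et al. (2024) to adapt the noise to the model, and it shows that the resulting loss of an objective cannot be repaired.

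### 5.3 Sequential Monte Carlo

The separation also covers the CSMC kernel behind SMC-RNCE (Olmin et al., 2024), with resampling at every step. We use a special case of Lindsten et al. (2015, Theorem 1). If the $D$ incremental weights are at most $B$ and have conditional mean one under the proposal, then CSMC with $N$ particles satisfies
$$K(\cdot\mid x)\ge\Big(\frac{N-1}{N+2B-2}\Big)^Dp(\cdot).$$
Write $p_{b,\theta}$ as the product of its conditionals and propose uniform bits. Then $B=2$, and $N=3D+1$ gives a gap of at least $1/e$. The error bound in Theorem 5.2(ii) uses only the gap, so it holds for this kernel as well. By the last paragraph of Section 3, criteria with access to the same factors remain blind.

## 6 Conclusion

Among proper criteria with a given number of model evaluations, RNCE with suitable noise is universal. Searching the model adds essentially nothing, because properness ties the score of an easy model to that of a model on which the search fails. CD asks only for an update with mean zero at the truth, and this weaker requirement allows an exponential gain.

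The results have three limits. First, the dominating noise depends on the data distribution, so Theorem 3.1 is a comparison and not a training algorithm. Second, we bound the population excess risk relative to the scale of the criterion. This shows that a wrong model is an extremely accurate minimiser, but it is not a sample complexity bound for exact empirical minimisers. Third, we do not cover criteria that couple several data points, such as kernel Stein discrepancies, or methods that also learn models of noised data (OuYang et al., 2026; Dennehy et al., 2026). Our results suggest that ingredients of this kind, or updates without an objective, are where progress on multimodal data should be sought.

## Appendix A: Theoretical derivations

In Sections A.3–A.5 and A.8, $D$ is large and $c>0$ is a constant that may decrease from line to line.

### A.1 Proof of Lemma 3.2 and of the first inequality in Theorem 3.1

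The slack condition gives $\int\delta p_f\le\eta$ and $\int\delta p_g\ge-\eta$. Therefore
$$\Delta(f)-\Delta(g)=\int\delta p_d=\alpha_1\int\delta p_f-\alpha_2\int\delta p_g-\int\delta\zeta\le(\alpha_1+\alpha_2)\eta+\int|\delta\zeta|,$$
which is the lemma.

*The noise.* Run the criterion on $f_d$ with $x_0\sim p_d$, and let $Q$ be the average of the laws of $x_1,\dots,x_J$. Let $\tilde q$ be the density of the absolutely continuous part of $Q$, and let $N$ be a null set that carries its singular part. Define
$$q=\tfrac12\tilde q+\Big(1-\tfrac12\int\tilde q\Big)p_d .$$
This is a probability density, and $2q\ge p_d+\tilde q$.

*The substitute.* Fix $f\in\mathcal F_\Gamma$. The functions $\lambda p_f$ in (4) are exactly the functions $s=e^{f+t}/Z_{f_d}$ with $t\in\mathbb R$. If $|t|>\Gamma$, then moving $t$ to the nearest point of $[-\Gamma,\Gamma]$ decreases $|s-p_d|$ pointwise. It thus suffices to consider $|t|\le\Gamma$. Put
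$$U=\{s-p_d>(J+1)q\}\setminus N,\qquad \frac{e^{g}}{Z_{f_d}}=\begin{cases}2s-p_d&\text{on }U,\\ p_d&\text{on }U^c.\end{cases}$$
On $U$ we have $p_d\le2s-p_d\le2s$. Hence $e^g$ is integrable and $0\le g-f_d\le2\Gamma+\log2$, so $g\in\mathcal F_{2\Gamma+1}$.

*The substitute is rarely noticed.* Run the criterion on $g$ and on $f_d$ with the same $x_0$ and the same random numbers. The two runs are identical unless the run on $f_d$ reads a point of $U$. By a union bound,
$$\Delta(g)\le M\int_U(p_d+J\tilde q)\le2M\int_U(J+1)q .$$

*Transfer to $f$.* We have the pointwise identity
$$2s=p_d+e^g/Z_{f_d}+2(s-p_d)\mathbb 1_{U^c}.$$
Lemma 3.2, with $\eta=0$ and $|\delta|\le M$, gives
$$\Delta(f)\le2M\Big(\int_U(J+1)q+\int_{U^c}|s-p_d|\Big).$$
Since $s-p_d\ge-p_d\ge-(J+1)q$, the set $U$ equals $\{|s-p_d|>(J+1)q\}$ up to a null set. The bracket is therefore the integral in (4). Taking the infimum over $t$ gives $\Delta(f)\le2MT_{q,J}(f)$. ∎

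### A.2 Proof of Proposition 3.3 and of the second inequality in Theorem 3.1

Let $x_0,\dots,x_J$ be independent with density $q$. Put
$$r_j=\frac{p_d(x_j)}{q(x_j)}\in(0,2],\qquad s_j=\frac{p_f(x_j)}{q(x_j)}>0,\qquad \bar r=\frac1{J+1}\sum_{j=0}^Jr_j .$$
The weights (2) are $w_j=s_j/\sum_ls_l$ for $f$, and $w^d_j=r_j/\sum_lr_l$ for $f_d$. A change of measure and exchangeability give
$$\Delta_{\rm R}=\mathbb E\big[r_0\log(w_0^d/w_0)\big]=\mathbb E\big[\bar r\,\mathrm{KL}[w^d\|w]\big].$$
The first expectation is well defined because $r_0\log w_0^d$ is bounded. Since $\mathbb E\bar r=1$, the inequalities of Pinsker and Jensen yield
$$\sqrt{2\Delta_{\rm R}}\ge\mathbb E\big[\bar r\,\|w^d-w\|_1\big]=\mathbb E\big[(J+1)\bar r\,|w^d_0-w_0|\big]. \tag{7}$$

Define
$$A=\sum_{j=1}^Jr_j,\qquad\lambda=A\Big/\sum_{j=1}^Js_j,\qquad y=|r_0-\lambda s_0| .$$
Neither $A$ nor $\lambda$ involves $x_0$. We have $(J+1)\bar r=r_0+A$ and $w_0=\lambda s_0/(\lambda s_0+A)$. Using $\lambda s_0\le y+2$ and $A\le2J$,
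$$(J+1)\bar r\,|w_0^d-w_0|=\frac{Ay}{\lambda s_0+A}\ge\frac{Ay}{y+2(J+1)}\ge\frac{A\min\{y,J+1\}}{3(J+1)} .$$
Conditionally on $x_1,\dots,x_J$, the number $\lambda$ is fixed, so
$$\mathbb E\big[\min\{y,J+1\}\mid x_1,\dots,x_J\big]=\int\min\{|p_d-\lambda p_f|,(J+1)q\}\ge T_{q,J}(f).$$
As $\mathbb EA=J$, the right side of (7) is at least $\frac{J}{3(J+1)}T_{q,J}(f)\ge T_{q,J}(f)/6$. This proves the proposition. The theorem follows because $2\sqrt{72}<17$. ∎

### A.3 Proof of Theorem 4.1

Define the typical sets
$$V_b=\{x:\nu_b(x)\ge2^{-D}e^{(C-\epsilon/2)D}\}.$$
Under $\nu_b$, the variable $\log(2^D\nu_b(x))=\beta b^\top x-D\log\cosh\beta$ has mean $CD$. By Hoeffding's inequality,
$$\nu_b(V_b^c)\le e^{-\epsilon^2D/(8\beta^2)}. \tag{8}$$
For each $x$ we have $\sum_b\nu_b(x)=1$. For $b$ uniform on $\{\pm1\}^D$, Markov's inequality thus gives
$$\mathbb P_b(x\in V_b)\le e^{-(C-\epsilon/2)D}. \tag{9}$$
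At least a fraction $1/(D+1)$ of all vectors are balanced, so (9) holds for uniform balanced $b$ with an extra factor $D+1$.

*(i)* Let $q$ be the noise from Theorem 3.1, which does not depend on $b$. Choose $\lambda=1/(1-v)$ in (4), so that $\lambda p_{b,\theta}-p_d=e^\theta\nu_b\le3\nu_b$. For every $\theta$,
$$T_{q,J}(f_{b,\theta})\le3\nu_b(V_b^c)+(J+1)q(V_b).$$
By (8) and (9), the right side has average at most
$$3e^{-\epsilon^2D/(8\beta^2)}+2(D+1)e^{-\epsilon D/2}.$$
Theorem 3.1 now gives (i).

*(ii)* Let $v,v_*$ be the weights that correspond to $\theta,\theta_*$. For $a\in\{\mathbf 1,b\}$, put $\delta_a=R(\nu_a,f_{b,\theta})-R(\nu_a,f_{b,\theta_*})$. Properness at $f_{b,\theta}$ gives $(1-v)\delta_{\mathbf 1}+v\delta_b\le0$. The risk difference in (ii) is therefore
$$(1-v_*)\delta_{\mathbf 1}+v_*\delta_b\le(1-v_*/v)\,\delta_{\mathbf 1}.$$
Here $|1-v_*/v|\le e-1<2$. Also $|\delta_{\mathbf 1}|\le\sup_\theta\Delta(f_{b,\theta})$, because excess risks are nonnegative. Apply (i).

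*(iii)* By the law of large numbers, there are disjoint sets $W$ and $W'$ with $p_d(W)=1-o(1)$ and $\nu_b(W')=1-o(1)$, such that
$$\nu_b\le2^{-D}e^{(C+\epsilon)D}\le2Jq\quad\text{on }W'.$$
By symmetry, the error terms do not depend on $b$. Write $\lambda p_{b,\theta}=t(p_d+e^\theta\nu_b)$.

If $t\le1/2$, the integrand of (4) is at least $(p_d-e\nu_b)/2$ on $W$. Its sum is then at least $1/2-o(1)$.

If $t\ge1/2$, the integrand is at least $\nu_b/(2e)-p_d$ on $W'$. Its sum is then at least $1/(2e)-o(1)$.

Hence $T_{q,J}(f_{b,\theta})\ge1/6$ for large $D$, and Proposition 3.3 gives $\Delta_{\rm R}\ge1/2592$. ∎

### A.4 Proof of Proposition 4.2

Let $\phi_b$ be the density of $\mathcal N(b,I)$, and let $u=b/\|b\|$. Choose $\xi\in(0,\rho)$ so small that
$$t=\frac{\rho-\xi}{\sqrt{1+\rho^2}+\xi}\qquad\text{satisfies}\qquad\tfrac12\log(1-t^2)\le-C_{\rm G}+\epsilon/2 .$$
Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put
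$$\chi(x)=\chi_0\big(u^\top x-(\rho-\xi)\sqrt D\big)\,\chi_0\big((\sqrt{1+\rho^2}+\xi)\sqrt D-\|x\|\big),$$
$$g=f_d+\chi\log(1+2\phi_b/\phi_0).$$
The first two derivatives of $\chi$ are $O(1)$. On its support, the logarithm has value $O(D)$, gradient $O(\sqrt D)$ and Hessian $O(D)$. Thus $g\in\mathcal S$ for large $D$, and likewise $f_b\in\mathcal S$.

The support of $\chi$ lies in the cone $\{x\ne0:u^\top x\ge t\|x\|\}$. The variable $1-u_1^2$ has the $\mathrm{Beta}(\frac{D-1}2,\frac12)$ law, whose distribution function at $s$ is at most $s^{(D-1)/2}$. A fixed point therefore lies in the cone with probability at most $(1-t^2)^{(D-1)/2}$.

The run on $f_d$ is independent of $b$. It thus reads a point of the support with probability at most
$$(J+1)(1-t^2)^{(D-1)/2}\le e^{-cD}.$$
Outside the support, $g$ and $f_d$ have the same value and derivatives. By the Cauchy–Schwarz inequality, $\mathbb E_b\Delta(g)\le2Me^{-cD/2}$.

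Next,
$$4p_{f_b}=2\phi_0+2\phi_b=p_d+e^g/Z_{f_d}+\zeta,\qquad0\le\zeta\le2\phi_b\mathbb 1\{\chi<1\}\le4p_{f_b}.$$
Under $\phi_b$, we have $u^\top x\sim\mathcal N(\rho\sqrt D,1)$, and the 1-Lipschitz function $\|x\|$ has mean at most $\sqrt{(1+\rho^2)D}$. Gaussian concentration gives $\int\zeta\le e^{-cD}$. Since $\int\delta^2p_{f_b}\le4M^2$,
$$\int|\delta\zeta|\le\Big(4\int\delta^2p_{f_b}\Big)^{1/2}\Big(\int\zeta\Big)^{1/2}\le4Me^{-cD/2}.$$
Lemma 3.2 proves the first claim.

For the second, let $\psi$ be the density of $\mathcal N(0,(1+\rho^2)I)$. Under $\phi_b$,
$$\frac1D\log\frac{\phi_b(x)}{\psi(x)}=C_{\rm G}-\frac{\|x-b\|^2}{2D}+\frac{\|x\|^2}{2(1+\rho^2)D}\longrightarrow C_{\rm G}$$
in probability. The proof of Theorem 4.1(iii) now applies with $\theta=0$, and with $\phi_b$ and $\psi$ in place of $\nu_b$ and $2^{-D}$. ∎

### A.5 Proof of Proposition 4.3

Let $\Delta_a(f)=R(\nu_a,f)-R(\nu_a,\log\nu_a)$. This is nonnegative because $\log\nu_a$ is normalised.

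Define a normalised model $m_a$ by letting $e^{m_a}$ equal $4^{-D}$ outside $V_a$ and a constant multiple of $\nu_a$ on $V_a$. By (8), the constant is $1+O(e^{-cD})$, and $\|p_{m_a}-\nu_a\|_1\le e^{-cD}$. Applying (1) at $m_a$ gives $\Delta_a(m_a)\le Me^{-cD}$.

Let $m=\max\{m_a,m_b\}$. All of these models lie in the stated class. Since $e^{m_a}\ge4^{-D}$ everywhere, $m=m_a$ outside $V_b$. The run on $m_a$ with data from $\nu_a$ is independent of $b$. By (9), it reads a point of $V_b$ with probability at most $2e^{-\epsilon D/2}$. The same holds with $a$ and $b$ exchanged, so
$$\mathbb E_{a,b}\big[\Delta_a(m)+\Delta_b(m)\big]\le Me^{-cD}.$$

Now apply (1) to the normalised model $\log p_v$ and the competitor $m$:
$$(1-v)\Delta_a(\log p_v)+v\Delta_b(\log p_v)\le(1-v)\Delta_a(m)+v\Delta_b(m).$$
For $v\in[1/4,3/4]$ this implies
$$\Delta_a(\log p_v)+\Delta_b(\log p_v)\le3\big(\Delta_a(m)+\Delta_b(m)\big).$$
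The left side bounds the risk difference in the proposition for every $v_*$, because $\Delta_a$ and $\Delta_b$ are nonnegative at $\log p_{v_*}$. ∎

### A.6 Proof of Theorem 4.4

We use two classical results.

- Given an NP oracle, a sum over $\{\pm1\}^D$ of polynomial-time computable nonnegative integers can be approximated in randomised polynomial time, with inverse polynomial relative error and exponentially small failure probability (Stockmeyer, 1983).
- If a bounded-error randomised polynomial-time algorithm distinguishes unsatisfiable 3-CNF formulas from those with exactly one satisfying assignment, then NP = RP (Valiant and Vazirani, 1986).

**(a) implies (b).** On $\mathcal R_D$, $|f|$ is polynomially bounded. After scaling, $e^f$ can therefore be rounded to integers of polynomial length with exponentially small relative error. Under (a), the oracle can be simulated. This gives a polynomially bounded estimate $\log\hat Z_f$ with $\mathbb E|\log\hat Z_f-\log Z_f|\le D^{-2}$. The criterion $-f(x_0)+\log\hat Z_f$, computed to accuracy $D^{-2}$, has slack $O(D^{-2})$. Its excess risk at $f_{b,0}$ is $\mathrm{KL}[p_d\|p_{b,0}]+o(1)=\log2+o(1)$. So (b) holds with $c=1$.

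**(b) implies (a).** Let $\Phi$ be a 3-CNF formula in $k$ variables with at most one satisfying assignment, where $k$ is large. We construct, in polynomial time, an RBM $g\in\mathcal R_D$ with $D=2k^7$ such that
$$\begin{aligned}\|p_g-p_d\|_1&=O(e^{-k})&&\text{if $\Phi$ is unsatisfiable,}\\ \|p_g-p_{b,1}\|_1&=O(e^{-k})&&\text{for some balanced $b$ otherwise.}\end{aligned} \tag{10}$$

*Step 1: constraints.* Index $z\in\{\pm1\}^{2k}$ by the literals. Encode an assignment by giving true literals the value $-1$ and false literals the value $+1$. For each of the $n=\binom k3$ triples $I$ of variables, let $z_I$ be the six corresponding entries.

Let $\mathcal P_I\subset\{\pm1\}^6$ consist of the pattern $\mathbf 1$ and the encodings of the assignments to $I$ that satisfy every clause whose variables lie in $I$. Then $|\mathcal P_I|\le9$. Call $z$ *valid* if $z_I\in\mathcal P_I$ for all $I$.

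Any two variables share a triple. Hence a valid $z$ either equals $\mathbf 1$ or encodes an assignment of all variables, which must satisfy $\Phi$. Conversely, both kinds of vector are valid. The encoding of an assignment is balanced.

*Step 2: the RBM.* Give each literal $i$ a block of $r=k^6$ coordinates, and let $s_i$ be the sum of $x$ over that block. Put $\tau=k^{-4}$ and $\gamma=2-\tau\binom{k-1}2$, so that $\tau r=k^2$. Define
$$g(x)=\sum_{i=1}^{2k}\log\big(2\cosh(\gamma s_i)\big)+\sum_I\sum_{\sigma\in\mathcal P_I}\log\Big(1+e^{\tau(\sigma^\top s_I-5r)+t_{I,\sigma}}\Big).$$
Here $t_{I,\sigma}=1$ if $I=\{1,2,3\}$ and $\sigma\ne\mathbf 1$, and $t_{I,\sigma}=0$ otherwise. Since $\log(2\cosh y)=-y+\log(1+e^{2y})$, this is a member of $\mathcal R_D$ with at most $2k+9n$ hidden units.

*Step 3: its distribution.* Write $\nu_z$ for the product distribution whose centre repeats $z_i$ throughout block $i$. Let
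$$g_0(x)=\sum_i\log\big(2\cosh(2s_i)\big)-5n\tau r .$$
Since $\beta=2$, we have $e^{g_0}\propto\sum_z\nu_z$, and so
$$p_g\propto\sum_{z\in\{\pm1\}^{2k}}e^{g-g_0}\nu_z . \tag{11}$$

Let $E_z=\{x:z_is_i\ge0.9r\text{ for all }i\}$. As $\tanh2>0.964$, Hoeffding's inequality gives $\nu_z(E_z^c)\le2ke^{-k^6/500}$. Everywhere,
$$g-g_0\le5nk^2+9n(k^2+2)=O(k^5).$$
The restrictions of the terms in (11) to the sets $E_z^c$ thus have total mass $e^{-\Omega(k^6)}$.

On $E_z$, the quantity $\tau(\sigma^\top s_I-5r)$ is at least $0.4k^2$ if $\sigma=z_I$, and at most $-0.9k^2$ otherwise. Each literal belongs to $\binom{k-1}2$ triples, so on $E_z$
$$(\gamma-2)\sum_i|s_i|=-\tau\sum_Iz_I^\top s_I .$$
Using $\log(1+e^y)=\max\{y,0\}+O(e^{-|y|})$, the linear terms of the satisfied constraints cancel, and on $E_z$
$$g-g_0=\sum_{I:\,z_I\in\mathcal P_I}t_{I,z_I}-\sum_{I:\,z_I\notin\mathcal P_I}\tau(z_I^\top s_I-5r)+O(k^3e^{-0.4k^2}).$$
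Up to the error term, this is $0$ for $z=\mathbf 1$ and $1$ for the encoding of a satisfying assignment. For invalid $z$ it is at most $1-0.4k^2$. There are only $4^k$ vectors $z$, so (10) follows from (11).

*Step 4: the test.* Apply a uniformly random permutation to the coordinates of $g$. This leaves $p_d$ unchanged and makes $b$ in (10) uniform among balanced vectors. Let $M$ be the polynomial range of the criterion, and let $\eta=o(D^{-c})$ be its slack.

If $\Phi$ is unsatisfiable, then for every permutation
$$\Delta(g)\le\eta+M\|p_g-p_d\|_1=o(D^{-c}).$$
If $\Phi$ is satisfiable, we use the identity
$$\frac{2e}{e-1}\,p_{b,0}=p_d+\frac{e+1}{e-1}\,p_{b,1}.$$
With (10) and Lemma 3.2, it gives
$$\mathbb E\Delta(g)\ge\mathbb E_b\Delta(f_{b,0})-O(\eta)-O(Me^{-k})\ge(1-o(1))D^{-c}.$$

The number $\mathbb E\Delta(g)$ is the mean of $\mathcal L(g;x_0)-\mathcal L(f_d;x_0)$ over the permutation, $x_0\sim p_d$ and the randomness of the criterion. This variable is polynomially bounded, and it can be sampled in polynomial time up to exponentially small error. Polynomially many samples estimate its mean to within $D^{-c}/4$ with high probability. This decides whether $\Phi$ is satisfiable, so NP = RP. ∎

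### A.7 Proof of Proposition 5.1

Put $h=f-f_d$. Draw $t$ uniformly from $[0,1]$, draw $x'\sim K_{f_d+th}(\cdot\mid x_0)$, and return $h(x')-h(x_0)$. By (6), the mean is $S(f;x_0)-S(f_d;x_0)$. This criterion makes $J+1$ queries. On $\mathcal F_\Gamma$ its absolute value is at most $2\Gamma$, so its range is $4\Gamma$.

For properness, fix models $f$ and $g$. Let $f_t=f+t(g-f)$, $p_t=p_{f_t}$ and $p'_t=p_0K_{f_t}$. The function $t(g-f)$ differs from $\log(p_t/p_0)$ by a constant. By (6),
$$t\,\frac d{dt}R(p_0,f_t)=\sum_x(p'_t-p_0)\log\frac{p_t}{p_0}=\mathrm{KL}[p'_t\|p_0]+\mathrm{KL}[p_0\|p_t]-\mathrm{KL}[p'_t\|p_t].$$
Since $p_tK_{f_t}=p_t$, the data processing inequality shows that this is nonnegative. Hence $R(p_f,f)\le R(p_f,g)$. ∎

### A.8 Proof of Theorem 5.2

Fix $b$ and $\theta$. Write $p=p_{b,\theta}$, $K=K_{f_{b,\theta}}$ and $\pi=\partial_\theta f_{b,\theta}=v\nu_b/p\in[0,1]$. Let the data follow $p_*=(1-v_*)\nu_{\mathbf 1}+v_*\nu_b$, where $v_*=0$ is allowed. Then
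$$p_*-p=(v_*-v)\,\frac{\pi-v}{v(1-v)}\,p .$$
Invariance gives $\sum p\,(K\pi-\pi)=0$ and $\sum p\,\pi(\pi-K\pi)=\mathcal E(\pi)$. The mean CD update is therefore
$$\sum p_*(K\pi-\pi)=(v-v_*)\,\kappa,\qquad\kappa=\frac{\mathcal E(\pi)}{v(1-v)}\ge0 . \tag{12}$$
Moreover,
$$\frac{\mathrm{Var}_p(\pi)}{v(1-v)}=1-\sum\frac{\nu_{\mathbf 1}\nu_b}p\ge1-4\sum\min\{\nu_{\mathbf 1},\nu_b\}=1-o(1).$$
For large $D$ we thus have
$$\kappa\ge\tfrac89\,\mathrm{gap}(K). \tag{13}$$

*(i)* Let $\Delta$ be the excess risk of the criterion from Proposition 5.1. By (6) and (12) with $v_*=0$,
$$\frac d{d\theta}\Delta(f_{b,\theta})=v\kappa\ge\kappa/4 .$$
As $\Delta\ge0$, it follows that $\int_{-1}^1\kappa\,d\theta\le4\Delta(f_{b,1})$. The criterion has range $O(D)$ on $\mathcal F_{2\Gamma+1}$. Theorem 4.1(i), applied with $\epsilon/2$, gives $\mathbb E_b\int_{-1}^1\kappa\,d\theta\le e^{-cD}$. The claim follows from (12) and (13).

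*(ii)* Step 2 of Algorithm 1 makes $2(D+1)$ queries, and step 4 makes one more. Let $I=\{i:b_i=-1\}$ and $t=\sum_{i\in I}z_i$. Then
$$f_{b,\theta}(z)=\beta\sum_{i\notin I}z_i+\frac\theta2+\log\Big(2\cosh\Big(\beta t-\frac\theta2\Big)\Big).$$
For $i\notin I$, step 2 always selects $+1$. For $i\in I$, it selects the sign of $\beta(t-z_i)-\theta/2$. Hence $\{m^+,m^-\}=\{\mathbf 1,b\}$ whenever $|t|>1+1/(2\beta)$. Since $t$ is a sum of $D/2$ independent signs, this event has probability at least $1/2$ for large $D$.

On this event, $q=\frac12(\nu_{\mathbf 1}+\nu_b)$ and $p/q\le2$. The probability of moving from $x$ to $y$ is then at least
$$q(y)\,\frac{p(y)/q(y)}{p(x)/q(x)+p(y)/q(y)}\ge\frac{p(y)}4 .$$
Thus $K(y\mid x)\ge p(y)/8$, which gives $\mathrm{gap}(K)\ge1/8$.

By (13), $\kappa\ge1/9$. On $[-1,1]$ we have $dv/d\theta\ge0.19$, so (12) implies
$$(\theta-\theta_*)\,G_b(\theta,\theta_*)\ge(\theta-\theta_*)^2/50 .$$
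The stochastic update $\pi(x')-\pi(x_0)$ has absolute value at most one, and projection does not increase the distance to $\theta_*$. Writing $a_n=\mathbb E(\theta_n-\theta_*)^2$, we obtain
$$a_n\le\Big(1-\frac2n\Big)a_{n-1}+\frac{2500}{n^2}.$$
We have $a_1\le4$, and $\frac{n-2}{n-1}+\frac1n\le1$ for $n\ge2$. Induction gives $a_n\le2500/n$. ∎

## Appendix B: Comparison with earlier lower bounds

It is well known that a few evaluations cannot rule out mass hidden elsewhere; Xu (2026) gives a recent statement. Likewise, Bogdanov et al. (2008) and Blanca et al. (2020) construct graphical models that are hard to distinguish or test. We use these established ideas to build the substitute $g$.

Those results concern the hard model itself. They leave room for a criterion that is valid everywhere and effective wherever the model is easy to explore, and Algorithm 1 shows that samplers with this property exist. Lemma 3.2 transfers the failure from the hard model to the easy one. Proposition 3.3 then shows that RNCE detects whatever a proper criterion is still able to detect.

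The exponents in Section 4 agree with the rule that importance sampling needs about $e^{\mathrm{KL}}$ draws (Chatterjee and Diaconis, 2018), and (8)–(9) are the usual typical-set estimates from channel coding. The rule describes independent draws from a fixed proposal. Theorem 4.1 shows that the same cost binds every proper criterion, including adaptive ones that have already located the second mode.
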